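# The Collision Probabilities of Kernelized Random Subspace Hashing Determine the Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when kernelized random subspace hashing (KRSH), the hashing scheme behind Hash-SVM, has a collision probability that depends on similarity alone. KRSH draws its hash vector from the span of $m$ random samples, so its collision probabilities depend on the data. We show that this dependence loses no information. In any dimension $D>m$, two distributions of sample directions give the same collision probabilities only if they are equal or lie in a common $m$-dimensional subspace. No density, moment or general-position assumption is needed. It follows that the collision probability is a function of the angle exactly when the data are uniformly distributed. Our main tool describes the law of independent samples given their span, for an arbitrary probability measure.

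## 1. Introduction

Random hyperplane hashing [4] gives two vectors at angle $\theta$ the same bit with probability $1-\theta/\pi$. When features are accessible only through a kernel, the hyperplane has to be built from samples. Mu et al. [11] proposed KRSH for this purpose. It orthogonalizes $m$ random landmarks and hashes with a standard Gaussian vector in their span. They bound the resulting distortion of angles for uniformly distributed data, and suggest whitening to approach that case.

We ask whether any other distribution gives the ideal collision probability and, more generally, how much of the data the collision probabilities retain. One might expect them to retain little. Orthogonalization forgets where the landmarks lie within their span, and a hash function then uses only one direction of that span. This work makes two contributions.

**Identifiability from Collisions:** We prove that the collision probabilities determine the distribution of sample directions, apart from one trivial exception. The result covers finite training sets, densities, singular measures and their mixtures. In particular, every non-uniform distribution gives a biased hash, even with $D-1$ landmarks.

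**Landmarks Given Their Span:** We prove that independent samples, conditioned on the hyperplane they span, split into independent blocks. Each block follows a volume-sampling law with an exponent in $[0,1]$. This yields inequalities of Alexandrov–Fenchel type for random spans under arbitrary measures.

Section 2 reviews earlier work. Section 3 states the main result, Section 4 proves it, and Section 5 derives its consequences. Section 6 discusses limitations.

## 2. Related Work

Two bodies of work are relevant.

**Hashing in Kernel Spaces:** Kernelized locality-sensitive hashing [7] builds approximately Gaussian vectors from samples. Jiang et al. [6] interpret it as hashing after kernel PCA and prove retrieval bounds in terms of the covariance spectrum. Zhao et al. [14] express the similarity of binary Nyström codes through the normalized Nyström kernel. Like [11], these works analyze the quality of an approximation. They do not characterize exactness or treat the inverse problem.

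**Geometry of Random Spans:** For a density, the Blaschke–Petkantschin formula [13] gives the law of the samples given their span. Theorem 4.4 extends this description to all measures. If tuples are weighted by their volume, recovery of the distribution from the law of the span follows from Aleksandrov's projection theorem for zonoids. KRSH has no such weights.

Mathis and Stecconi [9] prove pointwise Alexandrov–Fenchel inequalities for random intersections, assuming continuous densities. The closest uniqueness theorem we know is Dinew's for the complex Monge–Ampère equation [5], which concerns measures that vanish on pluripolar sets. We borrow its strategy of forcing equality in a pointwise inequality by comparing total masses. We also use Patterson's construction of a measure at a critical exponent [12], Lindeberg's replacement method [8], and log-concave polynomials [1, 3].

## 3. The Hashing Scheme and the Main Result

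**Notations:** The feature space is $\mathbb R^D$, with $1\le m<D$ and $n=D-1$. A span ignores the lengths and signs of its generators. We therefore regard samples as elements of the space $\mathbb P$ of lines through the origin, represented by unit vectors. The uniform law on $\mathbb P$ is $\sigma$.

For a subspace $F$, the set of directions outside $F$ is $F^c$. We write $\mathrm{vol}$ for the volume of the parallelepiped spanned by unit vectors, and set $0^0=0$. A *data distribution* is a Borel probability measure on $\mathbb P$ that is not carried by a subspace of dimension less than $m$.

### 3.1. Collision Probability of KRSH

Given a data distribution $\mu$, KRSH draws i.i.d. samples and discards each one that lies in the span of its predecessors. It stops when the span $V$ has dimension $m$. It then draws a standard Gaussian vector $g\in V$ and sets $h(x)=1$ if $\langle g,x\rangle\ge0$, and $h(x)=0$ otherwise. The collision probability is
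$$P_\mu(x,y)=\Pr\big(h(x)=h(y)\big),\qquad x,y\in\mathbb R^D,$$
taken over both the landmarks and $g$.

**Theorem 3.1.** *Two data distributions satisfy $P_{\mu_0}=P_{\mu_1}$ if and only if $\mu_0=\mu_1$ or both are carried by the same $m$-dimensional subspace.*

### 3.2. From Collisions to a Random Hyperplane

Let $H$ be a uniformly random hyperplane containing $V$.

**Lemma 3.2.** *For any random $m$-dimensional subspace $V$, the collision probabilities determine the laws of $g$, of $H$, and of $\mathrm{dist}(z,V)$ for each unit vector $z$. Only pairs $x,y$ with $\langle g,x\rangle\langle g,y\rangle\ne0$ almost surely are needed.*

*Proof.* Consider two random subspaces with the same collision probabilities. By Fubini's theorem, some $y$ satisfies $\langle g,y\rangle\neq0$ almost surely (a.s.) for both. For each $x$ and all but countably many $t$,
$$P(x-ty,y)=\Pr\big(\langle g,x\rangle/\langle g,y\rangle>t\big).$$
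The Cramér–Wold theorem then determines the law of $g/\langle g,y\rangle$. The vector $g$ is symmetric, and its length has the $\chi_m$ law independently of its direction. So the law of $g$ is determined.

Let $u$ be standard Gaussian in $V^\perp$. For unit $z$ and $s\ge0$,
$$\mathbb E e^{i\sqrt{2s}\langle g,z\rangle}=\mathbb E e^{-s(1-\mathrm{dist}(z,V)^2)},\qquad \mathbb E e^{i\sqrt{2s}\langle u,z\rangle}=\mathbb E e^{-s\,\mathrm{dist}(z,V)^2}.$$
The first identity determines the law of $\mathrm{dist}(z,V)$. The second then determines the law of $u$, and hence of $H=u^\perp$. □

## 4. Algorithm Analysis

The "if" part of Theorem 3.1 is immediate. For the converse, fix $\mu_0,\mu_1$ with the same law of $H$, and put $\rho=(\mu_0+\mu_1)/2$. Outside the exceptional case,
$$\rho(F)<1\quad\text{whenever }\dim F\le m. \tag{1}$$
We first remove the effect of discarded samples. We then describe the samples given their span, derive a pointwise inequality, and analyze its equality case.

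Let $\lambda_j$ be the law of the span of $j$ i.i.d. samples from $\rho$, restricted to the event that it has dimension $j$. The *core* of a subspace $F$ is the smallest subspace $E\subseteq F$ with $\rho(E)=\rho(F)$. Every proper subspace of a core has smaller mass, so a core $E$ is an atom of $\lambda_{\dim E}$. In particular there are countably many cores. Fubini's theorem also gives
$$\rho(H\setminus V)=0\quad\text{a.s.} \tag{2}$$

**Masses of Subspaces:** For $\dim W<m$, write $\mu^W=\mu(\,\cdot\mid W^c)$.

**Lemma 4.1.** *There is a finite measure $\omega$ on $(m-1)$-dimensional subspaces, with $\lambda_{m-1}\ll\omega$, such that for every bounded Borel function $\Theta$,*
$$\mathbb E_{\mu_1}\Theta(V)-\mathbb E_{\mu_0}\Theta(V)=\int\omega(dW)\int\Theta(W+z)\,(\mu_1^W-\mu_0^W)(dz). \tag{3}$$

*Proof.* Change the law of the samples from $\mu_0$ to $\mu_1$, one position at a time. The change at position $k$ has no effect if the first $k-1$ samples have rank at least $m$. Otherwise, let $W$ be the first $(m-1)$-dimensional span reached by the sequence with position $k$ deleted.

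If the $k$-th sample $z$ lies outside $W$, the output is $W+z$. If it lies in $W$, the output is $W+z'$, where $z'$ is the first sample outside $W$. This sample comes after position $k$, so its conditional law is $\mu_0^W$. Given $W$, the change in expectation is therefore $\mu_1(W^c)$ times the inner integral in (3).

Summing over $k$ gives (3). The mass of $\omega$ is at most the expected number of draws under $\mu_1$. This is finite because $m$ draws are linearly independent with positive probability.

For $k\le m$, the $k$-th term includes, with positive weights, the $(m-1)$-dimensional spans of $k-1$ samples from $\mu_1$ and $m-k$ samples from $\mu_0$. Hence $\lambda_{m-1}\ll\omega$. □

**Lemma 4.2.** *We have $\mu_0(F)=\mu_1(F)$ whenever $\dim F\le m$.*

*Proof.* Put $R(F)=\mu_1(F^c)/(2\rho(F^c))$. By (2), $R(V)=R(H)$ a.s., so the left side of (3) vanishes for $\Theta=R$.

For $\dim W<m$ and an extension $F=W+z$ with $z\notin W$, put
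$$\Delta_W(F)=\mu_0^W(F)-\mu_1^W(F).$$
This is nonzero for at most countably many extensions. Since $\mu_i(F^c)=\mu_i(W^c)(1-\mu_i^W(F))$, the difference $R(F)-R(W)$ has the sign of $\Delta_W(F)$. Call $W$ *balanced* if $\Delta_W$ vanishes identically. The inner integral in (3) equals
$$-\sum_F\big(R(F)-R(W)\big)\Delta_W(F)\le0,$$
with equality only for balanced $W$. So $\lambda_{m-1}$-almost every subspace is balanced.

Suppose that $\lambda_j$-almost every subspace is balanced, where $1\le j<m$. For $\lambda_{j-1}$-almost every $W$, the extension $W+z$ is then balanced for $\rho$-almost every $z\notin W$. Two distinct balanced extensions satisfy
$$R(W+z)=R(W+z+z')=R(W+z').$$
Thus $\Delta_W(W+z)$ has the same sign for almost every $z$. If this sign were nonzero, countably many extensions would carry both $\mu_0^W$ and $\mu_1^W$. The sum of $\Delta_W$ over them would be nonzero and equal to $1-1$, which is impossible. Hence $W$ is balanced.

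By induction, $R=R(\{0\})=1/2$ holds $\lambda_j$-almost everywhere for every $j\le m$. In particular it holds on every core of dimension at most $m$, which proves the lemma. □

**Removing the Discarded Samples:** For finite signed measures $\xi_1,\dots,\xi_m$, restrict $\xi_1\otimes\dots\otimes\xi_m\otimes\sigma^{\otimes(n-m)}$ to linearly independent tuples. Let $B(\xi_1,\dots,\xi_m)$ be its image under the span map. This is a signed measure on hyperplanes, symmetric and multilinear in its arguments.

**Lemma 4.3.** *We have $B(\mu_0,\dots,\mu_0)=B(\mu_1,\dots,\mu_1)$.*

*Proof.* Let $\mu$ be either distribution. By Lemma 4.2, it agrees with $\rho$ on subspaces of dimension at most $m$. Suppose that $N$ samples from $\mu$ span an $m$-dimensional space $V$, with core $E$ of dimension $e$.

A sample that lies in the span of the others a.s. lies in the core of that span. So each sample outside $E$ is outside the span of the others, and
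$$m=\#\{\text{samples outside }E\}+\operatorname{rank}\{\text{samples in }E\}\quad\text{a.s.}$$
With positive conditional probability, $e$ further samples span $E$. Applying the same identity to the longer sequence shows that a.s. exactly $m-e$ of the original samples lie outside $E$, and that the rest span $E$.

Let $S_N$ be the law of the span of $N$ samples, restricted to $m$-dimensional spaces with a given core $E$. Let $a_E(k)$ be the probability that $k$ samples span $E$. We have shown that
$$S_N=\binom N{m-e}\frac{a_E(N-m+e)}{a_E(e)}\,S_m .$$

The numbers $a_E(k)$ are the same for $\mu_0$ and $\mu_1$. Indeed, given $k-1$ samples with span $F$, the values of the last sample that make the span $E$ form one of the sets $\emptyset$, $E$, or $E\setminus F$ with $F\subset E$. By Lemma 4.2 we may therefore change the law of one sample at a time.

Once the span reaches $V$, it stays there for a geometric time with mean $1/(1-\rho(E))$. On spaces with core $E$, the law of the KRSH subspace is thus
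$$(1-\rho(E))\sum_{N\ge m}S_N=\beta_ES_m,$$
where $\beta_E\in(0,\infty)$ is the same for both distributions. By (2), $H$ and $V$ have the same core. Dividing the law of $H$ by $\beta_E$ on each core therefore gives $B(\mu,\dots,\mu)$. □

**Landmarks Given Their Span:** The next theorem holds for any measure and does not involve hashing.

**Theorem 4.4.** *Let $z_1,\dots,z_n$ be i.i.d. from a probability measure $\tau$ on $\mathbb P$. Assume they are linearly independent with positive probability, condition on that event, and let $H$ be their span. For almost every $H$ there are subspaces*
$$\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k=H,$$
*exponents $\alpha_j\in[0,1]$, and probability measures $\eta_j$ on $F_j\setminus F_{j-1}$ with the following property.*

*Given $H$, exactly $\ell_j=\dim F_j-\dim F_{j-1}$ samples lie in $F_j\setminus F_{j-1}$. These blocks are independent, and the law of the $j$-th block is proportional to*
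$$\mathrm{vol}(\bar y_1,\dots,\bar y_{\ell_j})^{\alpha_j}\,\eta_j(dy_1)\cdots\eta_j(dy_{\ell_j}), \tag{4}$$
*where $\bar y$ is the normalized projection of $y$ onto $F_{j-1}^\perp$.*

*Proof. Step 1: one sample given the others.* Fix $W$ of dimension $n-1$. The hyperplanes containing $W$ form a circle. The wedges
$$C_r=\{y\notin W:\mathrm{dist}(y,H)\le r\,\mathrm{dist}(y,W)\},\qquad 0<r\le1,$$
are the preimages, under $y\mapsto W+y$, of arcs centered at $H$.

Call $W\subset H$ *regular* if $\inf_r\tau(C_r)/r>0$ and $\tau(\,\cdot\mid C_r)$ converges weakly, as $r\to0$, to a probability measure $\gamma_W$ on $H\setminus W$. Apply the Lebesgue–Besicovitch differentiation theorem [2] on the circle, using a countable dense set of continuous test functions. It shows that $W$ is regular for almost every $H=W+y$, and that $\gamma_W$ is the conditional law of $y$ given $H$.

Let $W_i$ be the span of all samples except $z_i$. For almost every $H$, conditionally on $H$, each $W_i$ is a.s. regular and $z_i$ has law $\gamma_{W_i}$ given the other samples. Fix such an $H$.

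*Step 2: a common measure for all $W$.* Let $F$ be contained in some regular $W$. Embed $F^c$ in the compact space $K=\mathbb P\times\mathbb P(F^\perp)$ by $y\mapsto(y,\bar y)$, where $\bar y$ is the normalized projection onto $F^\perp$. Since $\gamma_W(F)=0$, the convergence in Step 1 also holds on $K$.

The functions $t=\mathrm{dist}(\bar y,H)$ and $s=\mathrm{dist}(\bar y,W)$ are continuous on $K$. They satisfy $t\le s\le1$, and $C_r=\{y\in F^c:s>0,\ t\le rs\}$. We claim that there are $\alpha\in[0,1]$ and a probability measure $\eta$ on $K$ such that
$$\mathrm{dist}(\bar y,W)^\alpha\,\eta=c_W\gamma_W\quad\text{for every regular }W\supseteq F, \tag{5}$$
with constants $c_W\ge0$.

If $\tau(H\setminus F)>0$, take $\alpha=0$ and $\eta=\tau(\,\cdot\mid H\setminus F)$. Otherwise $t>0$ almost everywhere on $F^c$, and we set
$$\alpha=\sup\Big\{a\ge0:\int_{F^c}t^{-a}\,d\tau<\infty\Big\}.$$
Since $\tau(t\le r)\ge\tau(C_r)$, regularity gives $\alpha\le1$. For $0<\epsilon<1$, put $a=\max(\alpha-\epsilon,0)$ and
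$$\psi(x)=x^{-a}\max(x,\delta)^{-2\epsilon},\qquad M=\int_{F^c}\psi(t)\,d\tau<\infty .$$
As $a+2\epsilon>\alpha$, we can choose $\delta>0$ so that $M\ge1/\epsilon$. Let $\eta$ be a weak limit of $\psi(t)\,\tau|_{F^c}/M$ along a sequence $\epsilon\to0$. None of these choices depends on $W$.

For a regular $W\supseteq F$, consider $\zeta_\epsilon=\mathbf 1_{s>0}\,\psi(t/s)\,\tau|_{F^c}/M$. We have
$$s^{a+2\epsilon}\le\psi(t/s)/\psi(t)\le s^a .$$
So $\zeta_\epsilon$ has mass at most one. It converges to $s^\alpha\eta$ against continuous functions with compact support in $\{s>0\}$.

On the other hand, $\psi$ is nonincreasing, so $\zeta_\epsilon$ is a positive mixture of the measures $\tau|_{C_r}$. The part with $r\ge r_0$ has mass at most $\psi(r_0)/M\le\epsilon r_0^{-3}$. Every weak limit point of $\zeta_\epsilon$ is therefore a multiple of $\gamma_W$. Both $\gamma_W$ and $s^\alpha\eta$ are carried by $\{s>0\}$, which proves (5).

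*Step 3: the flag.* Suppose that $F\subsetneq H$ is a.s. spanned by the samples it contains. This is true for $F=\{0\}$. The spaces $W_i$ with $z_i\notin F$ then have intersection $F$, so the sets $\{\mathrm{dist}(\bar y,W_i)>0\}$ cover $K$. By (5), $\eta$ is a measure on $H\setminus F$. Let $F'$ be the smallest subspace that contains $F$ and carries $\eta$.

Consider a sample $z_i\notin F$. If $F'\subseteq W_i$, then $z_i\notin F'$. Otherwise $c_{W_i}>0$, and (5) gives $z_i\in F'$ a.s. Hence
$$F'\subseteq H\cap\bigcap_{i:\,z_i\notin F'}W_i=\operatorname{span}\{z_i:z_i\in F'\}.$$
So $F'$ is also spanned by the samples it contains. Iterating constructs the flag.

*Step 4: the law of a block.* Condition on the indices of the $\ell$ samples in $F'\setminus F$, and on all remaining samples. Membership of $i$ in this block is determined by $W_i$, so the one-sample conditional laws are still $\gamma_{W_i}$.

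On $F'\cap F^\perp$, consider $\mathrm{dist}(\bar y,W_i)$ and the volume of the projected block with $\bar z_i$ replaced by $\bar y$. They are absolute values of linear forms with the same kernel, so they are proportional. By (5), the block has the same one-sample conditional laws as (4).

Both laws are thus invariant for the Markov chain that randomly permutes the block and resamples one entry. By Steinitz exchange, any basis can be changed into any other in $\ell$ replacements. The chain is therefore irreducible with respect to (4). An irreducible chain has at most one invariant probability measure [10], so the block has law (4) regardless of the remaining samples. □

**Log-Concavity:** We use the following facts about Lorentzian polynomials, which are the homogeneous strongly log-concave polynomials. We count zero among them.

- For vectors $y_1,\dots,y_N$ and $0\le\alpha\le2$, the polynomial $\sum_{|S|=\ell}\mathrm{vol}(y_S)^\alpha\prod_{i\in S}x_i$ is Lorentzian [1, Corollary 1.8].
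- The class is closed under products, partial derivatives, nonnegative linear substitutions and limits [3].
- The Hessian at a nonnegative point has at most one positive eigenvalue [3].
- If $\sum_j\binom mj c_jt_1^jt_0^{m-j}$ is Lorentzian, then $(c_j)$ is log-concave and has no internal zeros [3].

Apply Theorem 4.4 to $\tau=(\rho+\sigma)/2$, and put $p=d\rho/d\tau$ and $p'=d\sigma/d\tau$. For bounded Borel functions $f_i$, define
$$b_H(f_1,\dots,f_m)=\mathbb E\Big[\prod_{i\le m}(f_ip)(z_i)\prod_{i>m}p'(z_i)\ \Big|\ H\Big].$$
This is the density of $B(f_1\rho,\dots,f_m\rho)$ with respect to a fixed measure on hyperplanes.

**Corollary 4.5.** *Let $\rho$ be any probability measure. For almost every $H$ and all bounded Borel $f_1,\dots,f_L\ge0$, the polynomial $b_H(f_t,\dots,f_t)$, where $f_t=\sum_lt_lf_l$, is Lorentzian in $t$.*

*Proof.* For one block, apply the first fact to $\bar y_1,\dots,\bar y_N$, where the $y_i$ are i.i.d. from $\eta_j$. Substitute $x_i=(f_tp+t'p')(y_i)$, normalize, and let $N\to\infty$. By the law of large numbers for U-statistics, the expectation of $\prod_i(f_tp+t'p')(y_i)$ under (4) is Lorentzian in $(t,t')$. Multiply over the blocks, differentiate $n-m$ times in $t'$, and set $t'=0$. □

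**The Equality Case:** The next two lemmas concern a general probability measure $\rho$. For a signed measure $\nu$ and a direction $z$, let $\nu_z$ be the image of $\nu|_{\mathbb P\setminus\{z\}}$ under projection onto $z^\perp$.

**Lemma 4.6.** *Suppose $\rho$ is not carried by a two-dimensional subspace. Let $\nu$ be a finite signed measure with $|\nu|\ll\rho$ and $\nu(\mathbb P)=0$. If $\nu_z=0$ for $\rho$-almost every $z$, then $\nu=0$.*

*Proof.* First let $D=3$, and suppose $\nu\ne0$. If $\nu_z=0$, then $\nu(\{z\})=\nu(\mathbb P)=0$. So $\nu$ has no atoms.

Let $\tau$ be $|\nu|$ normalized, and let $f=d\nu/d|\nu|\in\{\pm1\}$. For i.i.d. $z_1,z_2\sim\tau$ with span $H$, the hypothesis says that
$$\mathbb E[f(z_1)\mid z_2,H]=0. \tag{6}$$
Apply Theorem 4.4. If the flag has two steps, then $z_1=F_1$ whenever $z_2\ne F_1$, an event of conditional probability $1/2$. This contradicts (6). So for almost every $H$, the pair has law proportional to $\sin^\alpha\theta\;\eta\otimes\eta$, where $\theta$ is the angle between the two samples.

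Write $q(\varphi,\varphi')=\iint\varphi(x)\varphi'(y)\sin^\alpha\theta\,\eta(dx)\eta(dy)$. Put $\bar f=\int f\,d\eta$ and $f_0=f-\bar f$. By (6), $q(f,\cdot)=0$, so
$$q(f_0,f_0)=\bar f^{\,2}q(1,1)\ge0 .$$
If $\alpha>0$, then $\sin^\alpha\theta=1-\sum_{j\ge1}a_j\cos^{2j}\theta$ with every $a_j>0$. Hence
$$q(f_0,f_0)=-\sum_{j\ge1}a_j\Big\|\int x^{\otimes2j}f_0\,d\eta\Big\|^2 .$$
This forces $\bar f=0$ and makes all even moments of $f\eta$ vanish. Then $f\eta=0$, which is impossible.

Thus $\alpha=0$, and $q(f_0,f_0)=-\sum_xf_0(x)^2\eta(\{x\})^2$. Again $\bar f=0$, and so $\eta$ has no atoms. It follows that $z_1,z_2$ are i.i.d. given $H$. For every Borel set $S$,
$$\operatorname{Var}\Pr(z_1\in S\mid H)=\operatorname{Cov}\big(\mathbf 1_S(z_1),\mathbf 1_S(z_2)\big)=0 .$$
So $z_1$ is independent of $H$. Since $z_1\in H$, some fixed plane carries $\tau$. Choose $z$ outside this plane with $\nu_z=0$. Projection along $z$ is injective on the plane, so $\nu=0$, a contradiction.

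For $D>3$, let $A$ be a $3\times D$ Gaussian matrix. Almost surely $\rho(\ker A)=0$ and the image $A\rho$ is not carried by a plane. Moreover, $(A\nu)_{Az}$ is the image of a restriction of $\nu_z$. The case $D=3$ therefore gives $A\nu=0$ for almost every $A$.

Fix a typical first row $y$. For almost every $x$, the image of $\nu$ under $z\mapsto\langle x,z\rangle/\langle y,z\rangle$ is zero. So the image of $\nu$ under the injective map $z\mapsto z/\langle y,z\rangle$ has zero Fourier transform, and $\nu=0$. □

**Lemma 4.7.** *Let $\nu=f\rho$ with $f$ bounded. Suppose $\rho(F)<1$ and $\nu(F^c)=0$ whenever $\dim F\le m$. If $B(\nu,\rho,\dots,\rho)=0$, then $\nu=0$.*

*Proof.* Integrating over the first sample shows that
$$B(\nu,\xi_2,\dots,\xi_m)\text{ has total mass zero for all }\xi_2,\dots,\xi_m. \tag{7}$$
We use induction on $m$, for all $D>m$. For $m=1$, identify hyperplanes with their normals. Then $B(\nu)$ is the spherical Radon (Funk) transform of $\nu$, which is injective on even measures.

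For $m\ge2$, put $Q_H(\varphi,\varphi')=b_H(\varphi,\varphi',1,\dots,1)$. By hypothesis, $Q_H(f,1)=0$ for almost every $H$. If $Q_H(1,1)=0$, then $Q_H$ vanishes identically. Otherwise, Corollary 4.5 and the Hessian property show that $Q_H$ is negative semidefinite on $\{\varphi:Q_H(\varphi,1)=0\}$.

In both cases $Q_H(f,f)\le0$, and (7) forces equality almost everywhere. By the Cauchy–Schwarz inequality on that subspace, together with $Q_H(f,1)=0$, we get $Q_H(f,\cdot)=0$.

Thus $B(\nu,\varphi\rho,\rho,\dots,\rho)=0$ for every bounded $\varphi$. Testing against a countable dense set of continuous functions gives $B(\nu,\delta_z,\rho,\dots,\rho)=0$ for $\rho$-almost every $z$.

Hyperplanes containing $z$ correspond to hyperplanes of $z^\perp$. So $\nu_z$ and the normalization of $\rho_z$ satisfy the hypotheses in $z^\perp$, with $m-1$ in place of $m$. By induction $\nu_z=0$, and Lemma 4.6 gives $\nu=0$. □

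*Proof of Theorem 3.1.* Return to $\rho=(\mu_0+\mu_1)/2$. Put $\nu=\mu_1-\mu_0$ and $f_i=d\mu_i/d\rho$. By Lemma 4.2, $\nu(F^c)=0$ whenever $\dim F\le m$, so (7) holds.

Let $c_j(H)$ be $b_H$ evaluated on $j$ copies of $f_1$ and $m-j$ copies of $f_0$. Lemma 4.3 gives $c_0=c_m$ almost everywhere. By Corollary 4.5 the sequence is log-concave without internal zeros, so $c_j\ge c_0$. By (7), all the $c_j$ have the same integral. Hence they agree almost everywhere.

Multilinearity now gives $B(\nu,\rho,\dots,\rho)=0$. By (1) and Lemma 4.7, $\nu=0$. □

## 5. Consequences

**When Is KRSH Exact?** The uniform case analyzed in [11] is the only exact one, and nearly exact hashing requires nearly uniform data.

**Corollary 5.1.** *The probability $P_\mu(x,y)$ depends only on the angle $\theta_{x,y}$ if and only if $\mu=\sigma$. In that case it equals $1-\theta_{x,y}/\pi$. Moreover, if $P_{\mu_k}(x,y)\to1-\theta_{x,y}/\pi$ for all nonzero $x,y$, then $\mu_k\to\sigma$ weakly.*

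*Proof.* For $\mu=\sigma$, the vector $g$ is rotation invariant, which gives the formula. Conversely, if $P_\mu$ depends only on the angle, all rotations of $\mu$ have the same collision probabilities. If $\mu$ spanned an $m$-dimensional subspace, a rotation moving that subspace would contradict Theorem 3.1. So $\mu$ equals all its rotations, and $\mu=\sigma$.

For the last claim, pass to a subsequence along which $\mu_k\to\mu$ and the subspaces $V_k$ converge in law to some $V$. Collision probabilities converge on the pairs needed in Lemma 3.2. Hence $V$ gives the same laws of $g$ and $\mathrm{dist}(z,V)$ as a uniform subspace. In particular, $\Pr(z\in V)=0$ for every $z$.

Suppose $\mu$ gives positive mass to a subspace of dimension at most $m$. Take a minimal such subspace $F$ and a unit vector $z\in F$. Then $\dim F$ samples span $F$ with some probability $p>0$. Weak convergence gives $\liminf_k\Pr(\mathrm{dist}(z,V_k)<\epsilon)\ge p$ for every $\epsilon>0$. So $\Pr(z\in V)\ge p$, a contradiction.

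Thus $m$ samples from $\mu$ are a.s. linearly independent. The span map is continuous at such tuples, so $V$ has the law of the KRSH subspace for $\mu$. Theorem 3.1 gives $\mu=\sigma$. □

**Whitening:** An isotropic covariance can leave a constant bias. Let $\mu$ be uniform on the coordinate axes, and consider the vectors $e_1\pm\epsilon e_2$. Their bits differ a.s. whenever $V$ contains $e_2$ but not $e_1$. This event has probability $m(D-m)/(D(D-1))$, which exceeds $1/4$ for $m=D/2$. Their angle, however, tends to zero with $\epsilon$.

**Infinite-Dimensional Kernels:** The theorem extends to kernels such as the Gaussian.

**Corollary 5.2.** *Let $\kappa$ be a continuous strictly positive definite kernel on $\mathbb R^d$. Consider two input distributions, each supported on more than $m$ points. If their collision probabilities agree on all pairs of vectors in the reproducing kernel Hilbert space, then the distributions are equal.*

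*Proof.* The Hilbert space is separable, so it carries a Gaussian measure of full support. With $y$ drawn from this measure, the proof of Lemma 3.2 determines the law of $g$. Distinct feature vectors are linearly independent, and a.s. every landmark has a nonzero coefficient in $g$. So $g$ determines $V$.

Let $A$ map into $\mathbb R^{m+1}$, with independent rows drawn from the Gaussian measure. Almost every $A$ is a.s. injective on the span of any $m+1$ samples. Then $AV$ is the KRSH subspace for $A\mu_i$, and $A\mu_i$ spans $\mathbb R^{m+1}$. Theorem 3.1 gives $A\mu_0=A\mu_1$. The Fourier argument ending Lemma 4.6 shows that the laws of the feature directions agree, and these determine the inputs. □

**Random Lines:** The case $m=2$, $D=3$ has an elementary reading. Draw i.i.d. points in the plane until two distinct points appear, and join them by a line. Unless the distribution lies on a single line, the law of this random line determines it.

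## 6. Limitations and Future Work

We have shown that the collision probabilities of KRSH determine the distribution of its landmarks. Three limitations remain.

1. The theorem uses all pairs of vectors in feature space. For the linear kernel these are all pairs of inputs, but for other kernels input pairs may not suffice. For $\kappa(x,z)=e^{-\|x-z\|^2/2}$, translate a training set lying in $\{z_d=0\}$ by $te_d$. Its kernel matrix is unchanged, and every $\kappa(x,z)$ is multiplied by $e^{tx_d-t^2/2}$. So no input changes its hash bits.
2. The stability statement in Corollary 5.1 gives no rate, and we give no efficient method for recovering the distribution from finitely many bits.
3. We discard a sample only when its residual is exactly zero. The positive numerical tolerance used in practice is not covered.

## References

[1] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *STOC*, 2019. arXiv:1811.01816.

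[2] A. S. Besicovitch. A general form of the covering principle and relative differentiation of additive functions. *Proc. Cambridge Philos. Soc.*, 41, 1945.

[3] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192, 2020.

[4] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[5] S. Dinew. Uniqueness in $\mathcal E(X,\omega)$. *J. Funct. Anal.*, 256, 2009.

[6] K. Jiang, Q. Que, and B. Kulis. Revisiting kernelized locality-sensitive hashing for improved large-scale image retrieval. In *CVPR*, 2015.

[7] B. Kulis and K. Grauman. Kernelized locality-sensitive hashing. *IEEE Trans. Pattern Anal. Mach. Intell.*, 34, 2012.

[8] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15, 1922.

[9] L. Mathis and M. Stecconi. Expectation of a random submanifold: the zonoid section. arXiv:2210.11214.

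[10] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*, Chapter 10. Cambridge University Press, 2009.

[11] Y. Mu, G. Hua, W. Fan, and S.-F. Chang. Hash-SVM: Scalable kernel machines for large-scale visual classification. In *CVPR*, 2014.

[12] S. J. Patterson. The limit set of a Fuchsian group. *Acta Math.*, 136, 1976.

[13] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[14] Q. Zhao, A. H. Thomas, A. Brin, X. Yu, and T. Rosing. Bridging the gap between hyperdimensional computing and kernel methods via the Nyström method. arXiv:2608.06860.
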